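# Near-minimax polynomial-time combination of symmetric log-concave biomarkers with Youden index above one half, with and without gold standard

Claude

*Autonomous unpublished manuscript*

## Abstract

The Youden index is a common criterion for choosing a linear combination of biomarkers and its cutoff. Maximizing its empirical version is NP-hard. Maximizing the area under the ROC curve first can give the wrong combination when the single index model fails. We assume instead that the biomarkers have a centrally symmetric log-concave distribution in each disease class. The two distributions may differ in shape and covariance. For $p$ biomarkers and $n$ subjects per group, we give a polynomial-time method whose Youden index is within $\eta=\sqrt{p/n}\,(\log n)^{34}$ of the best linear rule, provided that the best index is at least $1/2+\eta$. This rate is minimax optimal up to logarithmic factors. Unless NP ⊆ BPP, the level $1/2$ cannot be lowered and symmetry cannot be dropped. The rate also holds with an informative, conditionally independent reference test whose error rates are unknown, if the class covariances are comparable and the standardized mean difference is bounded. Under a further nondegeneracy condition, the true sensitivity, specificity and Youden index can then be estimated at the same rate.

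## 1 Introduction

A medical diagnosis is seldom based on one measurement. When several biomarkers are available, they are commonly reduced to a weighted sum, which is compared with a cutoff. The statistical task is to choose the weights and the cutoff from data.

Much of the literature chooses the weights by the area under the ROC curve (AUC). Su and Liu [1] solved this problem for normal biomarkers. Pepe et al. [2] maximized the empirical AUC, and Ma and Huang [3] a smoothed version of it.

The Youden index, sensitivity plus specificity minus one, measures the accuracy of the rule that is actually used [4]. By Vapnik–Chervonenkis theory, its empirical maximizer comes within $O(\sqrt{p/n})$ of the best linear rule. Computing that maximizer, however, is NP-hard [5].

Sun, Li and Zhou [6] proposed taking the weights from the AUC and the cutoff from the Youden index. They proved consistency under a single index model, and they showed that a conditionally independent imperfect reference leaves the optimal rule unchanged (see also [7]). Three questions remain. First, can the single index model be removed, as those authors ask? It already fails for normal biomarkers with unequal covariances. Second, can a global optimum be computed efficiently? Third, what is the true accuracy of the rule when the error rates of the reference are unknown? Work on imperfect references has relied on normal latent class models [8] or, for a single marker, on a density ratio model [9].

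We answer these questions for biomarkers that are symmetric and log-concave within each class. This nonparametric family contains all normal laws, uniform laws on symmetric convex bodies, and invertible linear images of independent logistic or Laplace variables. Our main result is that polynomial time suffices for the minimax rate $\sqrt{p/n}$, up to logarithms, when the optimal Youden index exceeds $1/2$ by the error bound. We also prove that the problem becomes computationally hard below $1/2$, and without symmetry. Under the conditions of Section 4, the method extends to a reference with unknown error rates, and the true accuracy can be recovered.

Section 2 gives notation and reviews earlier methods. Section 3 presents the method, its guarantee and the lower bounds. Section 4 treats imperfect references, Section 5 gives an example, and Section 6 discusses limitations. Proofs are in the appendices.

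## 2 Preliminaries

### 2.1 Notations

Let $D\in\{0,1\}$ be the disease status and $T\in\mathbb R^p$, $p\ge2$, the biomarkers. Let $P_k$ be the law of $T$ given $D=k$, with mean $\mu_k$ and covariance $\Sigma_k$, and put $\Delta=\mu_1-\mu_0$. The rule $\omega'T>c$ has
$$
Se(\omega,c)=P_1(\omega'T>c),\qquad Sp(\omega,c)=P_0(\omega'T\le c),\qquad J(\omega,c)=Se+Sp-1 .
$$
The target is $J^*=\sup_{\omega,c}J(\omega,c)$. Our distributional assumption is:

**(A)** Each $P_k$ has a log-concave density that is symmetric about $\mu_k$.

Under (A), the optimal rule among all measurable rules need not be linear.

We observe two independent groups of $n$ subjects each. Throughout,
$$
L=\log n,\qquad \varepsilon=L\sqrt{p/n},\qquad \gamma=L^{-16},\qquad \eta=L^{34}\sqrt{p/n}.
$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Phi,\phi$ for the standard normal distribution function and density.

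The halfspace (Tukey) depth of a point $z$, and the depth regions, are
$$
\operatorname{dep}_k(z)=\min_{u\ne0}P_k\{u'(T-z)\ge0\},\qquad K_k(\alpha)=\{z:\operatorname{dep}_k(z)\ge\alpha\}.
$$

### 2.2 Existing methods

#### 2.2.1 Methods for linear rules

For two normal laws, Anderson and Bahadur [10] described the admissible linear rules explicitly. Outside this model, the stepwise and smoothed searches reviewed in [4,6] have no guarantee of reaching a global optimum.

Learning theory treats arbitrary labels under a log-concave marginal distribution. For that problem, additive approximations take time superpolynomial in the inverse accuracy [11], while fully polynomial methods give a constant multiple of the optimal error [12].

#### 2.2.2 Methods based on convexity

Under (A), the quantiles of $\omega'T$ above the median are convex in $\omega$. This is due to Meyer and Reisner [13] and to Ball; see the survey [14]. Anderson and Rademacher [15] developed efficient algorithms for depth regions of symmetric log-concave laws. Searching over random directions, in contrast, takes exponential time at intermediate depths [16].

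Convexity thus already suggests polynomial-time solvability. The difficulty is the sample size. The empirical criterion is only within about $\sqrt{p/n}$ of a quasi-convex function. General methods for approximately convex functions multiply this error by $p$ [17], and a polynomial loss in $p$ is unavoidable when only function values are available [18]. We know of no earlier polynomial-time method that attains the rate $\sqrt{p/n}$ up to logarithms under (A), either for the Youden index or for depth.

## 3 The proposed method

### 3.1 Estimation

Let $\widehat P_k=\sum_i a_i\delta_{X_i}$ be an estimate of $P_k$, with mean $\widehat\mu_k$ and covariance $\widehat\Sigma_k$. With a gold standard, it is the empirical law of group $k$, so $a_i=1/n$. Section 4 will use signed weights.

The method has two levels. The inner step finds a nearly least probable halfspace through a given point. The outer step uses such halfspaces to separate two depth regions.

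#### 3.1.1 Inner step

The input is a class $k$ and a point $z$. Choose coordinates in which $\widehat\mu_k=0$ and $\widehat\Sigma_k=I$. Put $r=|z|$, $e=z/r$, $x_i=X_i-z$, and
$$
\widehat F(u)=\sum_i a_i\,\mathbb I(u'x_i\ge0).
$$
If $r\le L\varepsilon$ or $r\ge2L$, return $e$ (any unit vector if $z=0$).

Otherwise let $\rho=C_0\max(1,r)$, where $C_0$ is a sufficiently large absolute constant. Initialize
$$
\mathcal Z=\{Z\succeq0:\ e'Ze=1,\ \operatorname{tr}Z\le\rho^2\},\qquad \tau=\rho^2 .
$$
For $Z\in\mathcal Z$ write
$$
m=Ze,\qquad V=Z-mm',\qquad f_\tau(Z)=\log\det(I+V/\tau).
$$
Repeat the following while $\mathcal Z\neq\emptyset$ and $\tau\ge n^{-6}$.

1. Let $Z$ maximize $f_\tau$ over $\mathcal Z$. If $f_\tau(Z)<3L$, halve $\tau$ and begin the next round.
2. Record $m$. Put $\sigma_i^2=x_i'Vx_i$ and $\mathcal G=\{i:\sigma_i^2\ge\tau L^{-3}\}$. For $i\in\mathcal G$ put $t_i=m'x_i/(\gamma\sigma_i)$, and let $\mathcal A=\{i\in\mathcal G:|t_i|\le L\}$.
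3. Define the linear function
$$
Q(Y)=\sum_{i\in\mathcal A}a_i\phi(t_i)\left\{\frac{x_i'Ye}{\gamma\sigma_i}-t_i\frac{x_i'Yx_i}{\sigma_i^2}\right\},
\tag{1}
$$
and replace $\mathcal Z$ by $\{Y\in\mathcal Z:Q(Y)\le Q(Z)-\varepsilon\}$.

Return the recorded $m$ with the smallest $\widehat F(m)$.

One may view $Z$ as the second moment of a random direction with mean $m$ and covariance $V$. Then $\gamma\sigma_i$ is a subject-specific bandwidth, and (1) comes from a second-order expansion of the smoothed error. Maximizing the determinant keeps the bandwidths large relative to every surviving direction. As a result, the smoothed error is nearly a polynomial of logarithmic degree along a short step toward the optimum. Markov's polynomial inequality then transfers the sampling error from values to derivatives without a factor of $p$.

The relation between step size and smoothing covariance follows the Gaussian core of Bubeck, Eldan and Lee [19]. Quadratic surrogates of that kind appear in Lattimore and György [20]. The use of the determinant follows the Kiefer–Wolfowitz argument [21].

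#### 3.1.2 Outer step

Let $\|y\|_k^2=y'\widehat\Sigma_k^{-1}y$. For each pair $(\alpha_0,\alpha_1)$ of multiples of $1/n$ in $[0,1/2]$, start with
$$
\mathcal B_k=\{y:\|y-\widehat\mu_k\|_k\le2L\},\qquad k=0,1.
$$
While $\mathcal B_0\cap\mathcal B_1\ne\emptyset$, do the following.

1. Let $z$ minimize $\sum_k\|z-\widehat\mu_k\|_k^2$ over $\mathcal B_0\cap\mathcal B_1$.
2. Run the inner step at $z$ for both classes. Express the outputs $u_k$ in the original coordinates, scaled so that $u_k'\widehat\Sigma_ku_k=1$.
3. If $\widehat P_k\{u_k'(T-z)\ge0\}\le\alpha_k+\eta/5$ for some $k$, intersect that $\mathcal B_k$ with $\{y:u_k'(y-z)\le-\varepsilon\}$. Otherwise abandon the pair.

If the sets become disjoint and both are nonempty, add a separating rule to a list. That is, choose $\omega\ne0$ and $c$ with $\omega'y\le c$ on $\mathcal B_0$ and $\omega'y\ge c$ on $\mathcal B_1$.

The estimator $(\widehat\omega,\widehat c)$ is the listed rule with the largest empirical Youden index, denoted $\widehat J$. A run is aborted if a covariance estimate is not positive definite or if it exceeds the polynomial time bound of Appendix A. If the list is empty, any rule is returned.

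### 3.2 Theoretical properties

**Theorem 1.** *Suppose (A) holds and the reference is a gold standard. Let $\eta\le1$ and $n\ge n_0$, an absolute constant. The method runs in polynomial time, and with probability at least $1-1/n$ all of the following hold.*

1. *For every $k$ and $z$, the inner step returns $u$ with $P_k\{u'(T-z)\ge0\}\le\operatorname{dep}_k(z)+\eta/10$.*
2. *For every linear rule with $\min(Se,Sp)\ge1/2+\eta$, the list contains a rule whose sensitivity and specificity are each smaller by at most $2\eta/5$.*
3. *If $J^*\ge1/2+\eta$, then $J(\widehat\omega,\widehat c)\ge J^*-\eta$ and $|\widehat J-J^*|\le\eta$.*

No smoothness, margin or uniqueness condition is needed, and $\Sigma_0,\Sigma_1$ are arbitrary. Part 2 recovers the whole frontier of linear rules in the stated range of sensitivity and specificity.

### 3.3 Optimality

The rate cannot be improved beyond logarithms, even with unlimited computation.

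**Theorem 2.** *There is an absolute constant $C$ with the following property. For $n\ge C$, $2\le p\le n$ and every estimator $(\widehat\omega,\widehat c)$, some pair satisfying (A) has $J^*\ge3/4$ and*
$$
J^*-\mathbb E\,J(\widehat\omega,\widehat c)\ge\frac{1}{C\log n}\sqrt{\frac pn}.
$$

Call a family of pairs $(P_0,P_1)$ *tractable* if, for every $\delta>0$, a randomized algorithm with access to samples returns a linear rule with $J\ge J^*-\delta$, with probability at least $2/3$, in time polynomial in $p$ and $1/\delta$. By Theorem 1, the pairs satisfying (A) and $J^*\ge j$ are tractable for every fixed $j>1/2$.

**Theorem 3.** *Unless NP ⊆ BPP, neither of the following families is tractable:*

1. *the pairs satisfying (A) and $J^*\ge j$, for any fixed $j<1/2$;*
2. *the pairs with log-concave, not necessarily symmetric, densities and $J^*\ge j$, for any fixed $j<1$.*

## 4 When the reference test is imperfect

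Now the two groups are defined by a reference test $R$. Let $ppv=\mathbb P(D=1\mid R=1)$, $npv=\mathbb P(D=0\mid R=0)$ and $\kappa=ppv+npv-1$. These numbers are unknown. For a constant $\Lambda$, also unknown, we assume:

**(B1)** $T$ and $R$ are independent given $D$, and $\kappa\ge1/\Lambda$.

**(B2)** $\Sigma_0+\Sigma_1+\Delta\Delta'\preceq\Lambda\Sigma_k$ for $k=0,1$.

Condition (B1) is a quantitative form of the assumptions in [6]. Every fixed pair satisfying (A) satisfies (B2) for some $\Lambda$.

Let $H_0,H_1$ be the laws of $T$ given $R=0,1$. For real $\nu$ put $H_\nu=(1-\nu)H_0+\nu H_1$. By (B1),
$$
H_\nu=(1-s)P_0+sP_1,\qquad s=1-npv+\kappa\nu .
\tag{2}
$$
Hence $P_k=H_{\nu_k}$, where $\nu_0=-(1-npv)/\kappa\le0$ and $\nu_1=npv/\kappa\ge1$. Conversely,
$$
ppv=\frac{1-\nu_0}{\nu_1-\nu_0},\qquad npv=\frac{\nu_1}{\nu_1-\nu_0}.
\tag{3}
$$
Equation (2) also gives the identity of [6,7]: the apparent Youden index of a rule, computed against $R$, equals $\kappa J(\omega,c)$.

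### 4.1 Estimation

The laws $H_0,H_1$ generally violate (A), so Theorem 1 does not apply to them. Let $\widehat H_\nu$ be the empirical version of $H_\nu$, and let $\mathcal N$ be the set of multiples of $1/n$ in $[-L,L]$. For every $\nu,\nu'\in\mathcal N$, run the method of Section 3 with $\widehat P_0=\widehat H_\nu$ and $\widehat P_1=\widehat H_{\nu'}$. Merge the lists, and let $(\breve\omega,\breve c)$ be the rule with the largest empirical apparent Youden index.

To estimate true accuracy, we use the fact that $P_0$ and $P_1$ have zero third central moments. For a scalar outcome, this identification idea is due to Chen, Hu and Lewbel [22].

Split each group in half. Using the first halves, choose coordinates in which the two sample covariances sum to $I$, and let $u$ be the mean of group 1 minus that of group 0. Define
$$
M(\nu)=\int u'(x-\bar x_\nu)\,(x-\bar x_\nu)(x-\bar x_\nu)'\,dH_\nu(x),\qquad \bar x_\nu=\int x\,dH_\nu(x).
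$$
Let $\widehat M(\nu)$ be its plug-in estimate from the second halves. Let $\widehat\nu_0$ and $\widehat\nu_1$ minimize $\|\widehat M(\nu)\|$ over $\mathcal N\cap[-L,0]$ and $\mathcal N\cap[1,L]$, respectively. Estimate $P_k$ by $\widehat H_{\widehat\nu_k}$, and the predictive values by (3).

### 4.2 Theoretical properties

**Theorem 4.** *Suppose (A), (B1) and (B2) hold, $\eta\le1$ and $n\ge n_0(\Lambda)$. The method runs in polynomial time. With probability at least $1-1/n$, the merged list has property 2 of Theorem 1, and $J(\breve\omega,\breve c)\ge J^*-\eta$ whenever $J^*\ge1/2+\eta$.*

For the true accuracy, put $\Gamma=\Sigma_0+\Sigma_1$ and $E_s=\Sigma_1-\Sigma_0+\frac{1-2s}{3}\Delta\Delta'$. We assume:

**(C)** $\Delta'\Gamma^{-1}\Delta\ge1/\Lambda$, and $\|\Gamma^{-1/2}E_s\Gamma^{-1/2}\|\ge1/\Lambda$ for all real $s\notin(1-npv,\,ppv)$.

If $\Delta\neq0$, then (C) holds for some $\Lambda$ whenever $\Sigma_1-\Sigma_0$ is not a multiple of $\Delta\Delta'$. It also holds for some $\Lambda$ when $\Delta\ne0$, the covariances are equal, and both predictive values exceed $1/2$.

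**Theorem 5.** *Add (C) to the assumptions of Theorem 4. With probability at least $1-1/n$, the estimates of $ppv$, $npv$, and the true sensitivity and specificity of all linear rules have error at most $L^5\sqrt{p/n}$.*

In particular, if $J^*\ge1/2+\eta$, the estimated true Youden index of $(\breve\omega,\breve c)$ is within $2\eta$ of $J^*$ with probability at least $1-2/n$.

Some condition like (C) is necessary. Let one marker be uniform on $[0,0.9]$ in health and on $[0.9,1]$ in disease, and let the others be independent normal noise. With $ppv=1$ and $npv=0.9$, the data have the same law as under a perfect reference with healthy range $[0,1]$. Yet $J^*$ is $1$ in the first model and $0.9$ in the second.

## 5 An example

Let $P_0=N\big(0,\operatorname{diag}(b^2,1)\big)$ and $P_1=N\big((a,a)',\operatorname{diag}(1,b^2)\big)$, with $a>0$ and $0<b<1$. By [1], the AUC is maximized by $\omega=(1,1)'$. The best cutoff for this score gives Youden index $2\Phi(a/\sqrt{1+b^2})-1$. The first marker alone gives an index tending to $\Phi(a)$ as $b\to0$.

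For $a=0.5$ and $b=0.05$, maximizing the AUC first therefore gives $0.38$ even with infinite data. The rule $T_1>0.125$ gives $0.64$. The gap approaches $1/2$ as $b\to0$ and then $a\to0$. These pairs satisfy (A), and they satisfy (B2) and (C) for some $\Lambda$.

## 6 Discussion

For symmetric log-concave biomarkers with optimal Youden index above one half, efficient computation costs at most logarithmic factors in sample size. The single index model is not needed. Under (B1) and (B2), neither is a gold standard.

The results are theoretical. We have not optimized the power of the logarithm, and the stated bound is not informative at clinical sample sizes. No simulation study is reported. Condition (A) excludes binary and skewed markers, and Theorem 3 shows that allowing skewness requires some other restriction. We do not know whether (B2) can be removed from Theorem 4.

## Appendix A. Proof of Theorems 1 and 4

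We assume that $n$ is large and $\eta\le1$, so $\sqrt{p/n}\le L^{-34}$. The constant $C$ may change between occurrences. It is absolute for Theorem 1 and depends only on $\Lambda$ for Theorem 4. The symbols $O$, $o$ and $\asymp$ are uniform in $p$.

For Theorem 4 we analyze the run that uses the grid points nearest to $\nu_0,\nu_1$. In both settings there are then at most $2n$ points, with $|a_i|\le C/n$.

### A.1 Known results

**(F1)** Marginals of log-concave laws are log-concave. A log-concave variable $S$ with variance $\sigma^2$ has density at most $1/\sigma$, and $\mathbb P(|S-\mathbb ES|\ge t\sigma)\le\exp(1-t)$. A log-concave density on $\mathbb R^q$ with identity covariance is at most $(256\sqrt q)^q$ [23].

If $S$ is also symmetric about zero, then $t\mapsto\mathbb P(|S|\le t)$ is concave for $t\ge0$. The density bound and Chebyshev's inequality then give $\mathbb P(|S|\le t)\asymp\min(1,t/\sigma)$.

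**(F2)** If $f$ is an even log-concave density on $\mathbb R^2$, then $x\mapsto1/\int_{\mathbb R}f(tx)\,dt$ is a norm [24].

**(F3)** Let $W_1,\dots,W_N$ be i.i.d. log-concave vectors in $\mathbb R^d$ with mean zero and identity covariance, where $N\le\exp(\sqrt d)$. With probability at least $1-\exp(-\sqrt d/C)$,
$$
\sum_{i\in\mathcal I}(b'W_i)^2\le C\{d+|\mathcal I|\log^2(2N)\}
$$
for all unit vectors $b$ and all index sets $\mathcal I$ [25, Theorem 3.6].

**(F4)** For $n$ i.i.d. points, the following hold with probability at least $1-n^{-2}$ [26]. Empirical halfspace probabilities have uniform error at most $C\sqrt{pL/n}$. In a fixed class of sets with growth function $\mathcal S$, every set of probability at most $1/n$ contains at most $C\{\log\mathcal S(2n)+L\}$ of the points.

We also need a moment bound. Fix coordinates in which the class laws present in a group have means and covariances of norm at most $C$, and fix $u$ with $|u|\le C$. With probability $1-O(n^{-2})$,
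$$
\text{the group averages of }T,\ TT',\ (u'T)TT'\text{ have error }o(\varepsilon)\text{ in norm.}
\tag{4}
$$
To see this, truncate to the event that $u'T$ and all coordinates of $T$ are at most $L^2$ in absolute value. By (F1), this changes probabilities and expectations by less than any power of $n$. The summands then have norm at most $pL^6$. Their variance parameter is at most $Cp$, by Hölder's inequality. The matrix Bernstein inequality [27] gives error at most $C\sqrt{pL/n}+CpL^7/n=o(\varepsilon)$.

### A.2 Three lemmas

The first lemma is the known convexity property [13,24], in the form that we need.

**Lemma 1.** *Let $X$ have an even log-concave density. The function $N(\omega,t)=t/\mathbb P(|\omega'X|\le t)$ is positively homogeneous and subadditive on $\mathbb R^p\times(0,\infty)$. Consequently, under (A), for $0<\alpha<1/2$ and $\omega\neq0$, the number $\max_{z\in K_k(\alpha)}\omega'z$ is the upper $\alpha$-quantile of $\omega'T$ under $P_k$.*

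*Proof.* Let $U$ be uniform on $[-1,1]$ and independent of $X$. The density of $\omega'X+tU$ at zero is $1/\{2N(\omega,t)\}$. Two such variables $S_1,S_2$ with linearly independent coefficients have an even log-concave joint density $f$. The density of $aS_1+bS_2$ at zero is $\int f(-bt,at)\,dt$. Hence (F2) gives subadditivity. For proportional coefficients it follows from homogeneity.

Let $q_\alpha(\omega)$ be the upper $\alpha$-quantile of $\omega'X$. The set $\{q_\alpha\le1\}=\{N(\cdot,1)\le1/(1-2\alpha)\}$ is convex, so $q_\alpha$ is a norm. It is therefore the support function of $\{z:\omega'z\le q_\alpha(\omega)\text{ for all }\omega\}$. This set is the depth region of level $\alpha$. Translating by $\mu_k$ finishes the proof. ∎

**Lemma 2.** *With probability at least $1-1/n$, the following hold for $k=0,1$, in the coordinates of the inner step.*

- **(R1)** *$|\widehat P_k-P_k|\le\varepsilon$ on all halfspaces.*
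- **(R2)** *$|\mu_k|\le\varepsilon$ and $I/2\preceq\Sigma_k\preceq2I$.*
- **(R3)** *For each unit vector $b$ there is a set $\mathcal I$ of at most $pL^3$ indices such that $\sum_{i\in\mathcal I}(b'X_i)^2\le CpL^5$, and $|b'X_i|\le CL$ for $i\notin\mathcal I$.*
- **(R4)** *If $A\succeq0$ and $\log\det(I+A)\ge3L$, then at most $pL^3$ indices satisfy $X_i'AX_i<L^{-3}$.*

*Proof.* Property (R1) follows from (F4). Property (R2) follows from (4), applied in coordinates that standardize $P_k$. For an imperfect reference, (B2) bounds the moments of the other class in these coordinates, and rounding $\nu_k$ adds only $O(1/n)$.

On these events, every class law present in the sample has mean of norm at most $C$ and covariance between $I/C$ and $CI$ in the coordinates of the inner step.

For (R3), condition on the true disease statuses. Standardize each class by its true moments. Append independent normal coordinates to reach dimension $d=\lfloor pL^3\rfloor$, and apply (F3). After changing coordinates back, any $d$ of the numbers $(b'X_i)^2$ sum to at most $CdL^2$. Take $\mathcal I$ to index the $d$ largest. Each remaining number is at most their average, which is at most $CL^2$.

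For (R4), partition the eigenvalues of $A$ into blocks. Each eigenvalue that is at least one forms its own block. The others form blocks with sums in $[1,2)$, leaving a remainder with sum less than one. If $s_l\ge1$ are the block sums, then
$$
3L\le1+\sum_l(2+\log s_l).
$$
Thus $\sum_l\log(3\sqrt{s_l})\ge L$, and each term is at least one. We can therefore select $q\le\lceil L\rceil$ blocks with $\prod_{l\le q}3\sqrt{s_l}\ge n$.

In each selected block form $\xi_l=\sum_j\pm\sqrt{\lambda_j}\,v_j$ from its eigenvalues and eigenvectors. By Hoeffding's inequality and a union bound, the signs can be chosen so that $(\xi_l'X_i)^2\le4L\,X_i'AX_i$ for all $i$. Every point counted in (R4) then lies in
$$
\mathcal C=\{x:|\xi_l'x|\le2/L\text{ for all }l\le q\}.
$$
The vectors $\xi_l$ are orthogonal, with $|\xi_l|^2=s_l$. By (F1), each class law present in the sample gives $\mathcal C$ probability at most
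$$
\prod_{l\le q}\frac{C\sqrt q}{L\sqrt{s_l}}\le\prod_{l\le q}\frac1{3\sqrt{s_l}}\le\frac1n .
$$
The class of intersections of $2\lceil L\rceil$ halfspaces is affine invariant and has $\log\mathcal S(2n)\le CpL^2$. By (F4), $\mathcal C$ contains at most $CpL^2\le pL^3$ sample points, simultaneously for all $A$. ∎

**Lemma 3.** *Let $\chi(s)=\sum_i a_i\{\Phi(t_i+sq_i)-\Phi(t_i)\}$, where all coefficients are real, $\sum_i|a_i|\le C$ and $|q_i|\le\Omega$. If $|\chi|\le B$ on $[0,1/\Omega]$, then on that interval*
$$
|\chi^{(j)}|\le C(\Omega L^2)^j(B+1/n),\qquad j=1,2,3.
$$

*Proof.* Rescale so that $\Omega=1$. For complex $|s|\le4$ we have $|\phi(t_i+sq_i)|\le\exp(8)$. Hence $|\chi|\le C$ on that disc, and its $l$th Taylor coefficient is at most $C4^{-l}$ in absolute value.

The Taylor polynomial of degree $d=\lceil2L\rceil$ therefore approximates $\chi$ and its first three derivatives within $1/n$ on $[0,1]$. Markov's inequality states that $\sup_{[0,1]}|P'|\le2d^2\sup_{[0,1]}|P|$ for polynomials $P$ of degree at most $d$. Apply it $j$ times. ∎

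### A.3 The inner step

The argument is deterministic on the event of Lemma 2, so it covers all $z$ at once. Write $\mu=\mu_k$ and
$$
F(u)=P_k\{u'(T-z)\ge0\},\qquad \mathcal E(u)=F(u)-\operatorname{dep}_k(z)\ge0 .
$$
Both functions are unchanged by positive scaling of $u$.

If $r\le L\varepsilon$, then $|F(u)-1/2|\le CL\varepsilon$ for every $u\ne0$, by (F1) and (R2). If $r\ge2L$, then $F(e)\le1/n$. The output is accurate in both cases. Assume now that $L\varepsilon<r<2L$.

**Step 1: the population criterion.** Put $\ell(u)=u'(z-\mu)$, $\Psi=1-2F$ and $r_1=\min(1,r)$. When $\ell(u)>0$,
$$
\Psi(u)=P_k\{|u'(T-\mu)|\le\ell(u)\}\asymp\min\{1,\ell(u)/|u|\}.
$$
Let $u_0$ be a unit minimizer of $F$. Since $\Psi(u_0)\ge\Psi(e)\ge r_1/C$, we have $\ell(u_0)\ge r_1/C$. Therefore $r\,u_0'e\ge\ell(u_0)-\varepsilon\ge r_1/C$. The constants here are absolute. For large $C_0$, the minimizer $u^*=u_0/(u_0'e)$ thus satisfies $|u^*|\le\rho/2$.

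Define
$$
\mathcal U=\{u:u'e=1,\ |u|\le2\rho\},\qquad \mathcal W=\{w:w'e=1,\ |w-u^*|\le1/n\}.
$$
On $\mathcal U$ we have $|\ell(u)-r|\le2\rho\varepsilon\le r/2$ and $\Psi(u)\asymp r_1$. Hence $N_u=\ell(u)/\Psi(u)\asymp r/r_1$. For $u,w\in\mathcal U$ and $0\le s\le1$, Lemma 1 gives
$$
\Psi(u+sw)\ge\frac{N_u\Psi(u)+sN_w\Psi(w)}{N_u+sN_w}.
$$
Consequently, for an absolute constant $c_1>0$,
$$
\mathcal E(u+sw)\le(1-\theta)\mathcal E(u)+\theta\,\mathcal E(w)\quad\text{for some }\theta\in[c_1s,1].
\tag{5}
$$

Every $w\in\mathcal W$ has $\mathcal E(w)\le\varepsilon$. Indeed, $(w-u^*)'(T-z)=(w-u^*)'T$ exceeds $3L/n$ in absolute value with probability at most $1/n$, while $u^{*\prime}T$ has density at most $\sqrt2$. Also, $ww'$ belongs to the initial set $\mathcal Z$.

**Step 2: termination.** For $Z\in\mathcal Z$ we have $V\succeq0$, $Ve=0$ and $|m|^2+\operatorname{tr}V\le\rho^2$. By the Schur complement formula,
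$$
f_\tau(Z)=\log\det\{Z+\tau(I-ee')\}-(p-1)\log\tau .
$$
The matrix in braces has eigenvalues at most $2\rho^2$. So $f_\tau$ is $(4\rho^4)^{-1}$-strongly concave in the Frobenius norm.

Initially $\max f_\tau\le1$. Moreover $f_{\tau/2}\le2f_\tau$, and $\tau$ is halved only when $\max f_\tau<3L$. Hence
$$
\max_{\mathcal Z}f_\tau\le6L\quad\text{in every round.}
\tag{6}
$$
By (R3), $|x_i|^2\le Cn$. Since $\tau\ge n^{-6}$, the linear function $Q$ has norm at most $n^C$. Each cut therefore removes all points within $n^{-C}$ of the current maximizer. By strong concavity it lowers the maximum by at least $n^{-C}$. There are $O(L)$ values of $\tau$, so the number of rounds is polynomial.

**Step 3: smoothing.** Fix a round in which a cut is made. Let $\xi\sim N(0,\gamma^2V)$ and put
$$
g=\mathbb E\,\mathcal E(m+\xi).
$$
Since $\mathbb E|\xi|^2\le\gamma^2\rho^2$, both $m+\xi$ and $m-\xi$ lie in $\mathcal U$ except with probability at most $1/n$. Applying (5) to these two points gives
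$$
\mathbb E\,\mathcal E(m+\lambda\xi)\le2g+\varepsilon,\qquad0\le\lambda\le1.
\tag{7}
$$
Applying it to $m+\xi$ and $w\in\mathcal W$ gives
$$
0\le\mathbb E\,\mathcal E(m+\xi+sw)\le(1-c_1s)g+2\varepsilon,\qquad0\le s\le1.
\tag{8}
$$
For $i\in\mathcal G$ and any vector $w$,
$$
\mathbb P\{(m+\xi+sw)'x_i\ge0\}=\Phi(t_i+sq_i),\qquad q_i=\frac{w'x_i}{\gamma\sigma_i}.
\tag{9}
$$
Because $Vz=0$, we have $\sigma_i^2=X_i'VX_i$. Property (R4) with $A=V/\tau$ shows that the indices outside $\mathcal G$ have total absolute weight at most $CpL^3/n\le\varepsilon$.

**Step 4: the value of $Q$ at $Z$.** Since $x_i'Zx_i=\sigma_i^2(1+\gamma^2t_i^2)$, the leading terms of (1) cancel:
$$
Q(Z)=-\gamma^2\sum_{i\in\mathcal A}a_it_i^3\phi(t_i)=\gamma^2\chi_0''(0),
$$
where $\chi_0(s)=\sum_{i\in\mathcal A}a_i\{\Phi(t_i+st_i)-\Phi(t_i)\}$.

Use (9) with $w=m$. The indices in $\mathcal G\setminus\mathcal A$ contribute at most $C\Phi(-L)$. Together with (R1), this gives, for $s\ge0$,
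$$
\chi_0(s)=\mathbb E\,\mathcal E\{m+\xi/(1+s)\}-g+O(\varepsilon).
$$
By (7), $|\chi_0|\le g+C\varepsilon$. Lemma 3 with $\Omega=L$ yields
$$
|Q(Z)|\le C\gamma^2L^6(g+\varepsilon).
\tag{10}
$$

**Step 5: the bandwidths are large enough.** Suppose $w\in\mathcal W$ and $ww'$ is still in $\mathcal Z$. Put $v=w-m$. The matrix $V$ associated with $(1-\lambda)Z+\lambda ww'$ is
$$
(1-\lambda)V+\lambda(1-\lambda)vv'.
$$
Since $Z$ is a maximizer, the derivative of $f_\tau$ along this segment is nonpositive at $\lambda=0$. Using $x/(1+x)\le\log(1+x)$ and (6), we obtain
$$
v'(V+\tau I)^{-1}v\le\operatorname{tr}\{V(V+\tau I)^{-1}\}\le6L.
\tag{11}
$$

Let $b=(V+\tau I)^{-1}v$, so that $b'Vb+\tau|b|^2\le6L$. Since $v'z=0$, we have $v'x_i=b'VX_i+\tau b'X_i$. For $i\in\mathcal G$, the ratio $y_i=v'x_i/\sigma_i$ therefore satisfies
$$
|y_i|\le\sqrt{6L}\,\big(1+L^{3/2}|b'X_i|/|b|\big).
$$
(If $b=0$, all $y_i$ vanish.) By (R3) there is a set $\mathcal I$ with $|\mathcal I|\le pL^3$ such that
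$$
|y_i|\le CL^3\ \text{ on }\mathcal G\setminus\mathcal I,\qquad\sum_{i\in\mathcal G\cap\mathcal I}(1+y_i^2)\le CpL^9.
\tag{12}
$$

**Step 6: the value of $Q$ at $ww'$.** In (9) we have $q_i=t_i+y_i/\gamma$. Choose $\Omega=CL^3/\gamma$ so that $L+|y_i|/\gamma\le\Omega$ on $\mathcal G\setminus\mathcal I$, and put
$$
\chi(s)=\sum_{i\in\mathcal A\setminus\mathcal I}a_i\{\Phi(t_i+sq_i)-\Phi(t_i)\}.
$$
Let $0\le s\le1/\Omega$. For $i\in\mathcal G\setminus(\mathcal A\cup\mathcal I)$, the number $t_i+sq_i=(1+s)t_i+sy_i/\gamma$ has the sign of $t_i$ and absolute value at least $L-1$. These indices contribute negligibly. The indices in $\mathcal I$ or outside $\mathcal G$ have total absolute weight $O(\varepsilon)$. By (9) and (R1),
$$
\chi(s)=\mathbb E\,\mathcal E(m+\xi+sw)-g+O(\varepsilon).
$$
Hence (8) gives
$$
-g-C\varepsilon\le\chi(s)\le-c_1sg+C\varepsilon .
$$
Lemma 3 now bounds $|\chi'''|$ by $CL^{15}\gamma^{-3}(g+\varepsilon)$. Apply Taylor's formula at $s=2\gamma^2\le1/\Omega$ and divide by $s$:
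$$
\chi'(0)+\gamma^2\chi''(0)\le-c_1g+C\varepsilon\gamma^{-2}+C\gamma L^{15}(g+\varepsilon).
\tag{13}
$$

The left side equals $\sum_{\mathcal A\setminus\mathcal I}a_i\phi(t_i)(q_i-\gamma^2t_iq_i^2)$. The same sum over all of $\mathcal A$ is $Q(ww')$. By (12), the two sums differ by at most
$$
\frac C{n\gamma}\sum_{i\in\mathcal A\cap\mathcal I}(1+y_i^2)\le\frac{CpL^{25}}n\le\varepsilon .
$$
Since $\gamma L^{15}=1/L$, inequalities (10) and (13) give
$$
Q(ww')-Q(Z)\le-c_1g/2+C\varepsilon\gamma^{-2}.
\tag{14}
$$

**Step 7: conclusion.** Choose $C_1$ so that the right side of (14) is at most $-2\varepsilon$ whenever $g\ge C_1\varepsilon\gamma^{-2}$. Suppose that this lower bound on $g$ holds at every cut. By induction, all matrices $ww'$ with $w\in\mathcal W$ then remain in $\mathcal Z$. In particular, $\mathcal Z$ never becomes empty.

Average two such matrices, with $w=u^*\pm v$, $v'e=0$ and $|v|=1/n$. This gives a feasible point with $V=vv'$. Its value of $f_\tau$ is at least $3L$ once $\tau\le n^{-5}$. Hence $\tau$ never falls below $n^{-6}$, and the loop never ends. This contradicts Step 2.

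Some recorded $m$ therefore has $g<C_1\varepsilon\gamma^{-2}$. By (7) with $\lambda=0$, it satisfies $\mathcal E(m)\le2g+\varepsilon$. Selecting by $\widehat F$ costs at most $2\varepsilon$. The output thus has
$$
\mathcal E\le CL^{33}\sqrt{p/n}\le\eta/10,
$$
which proves part 1 of Theorem 1.

### A.4 The outer step

After a cut for class $k$, the next minimizer is at $\|\cdot\|_k$-distance at least $\varepsilon$ from the current one. The minimum of the quadratic objective therefore rises by at least $\varepsilon^2$. It never exceeds $8L^2$, so there are $O(n)$ rounds.

Take a rule $(\omega,c)$ with $\min(Se,Sp)\ge1/2+\eta$. Round $1-Sp$ and $1-Se$ up to grid values $\alpha_0$ and $\alpha_1$. Put $\beta_k=\alpha_k+3\eta/10<1/2$.

Every $z$ satisfies $\omega'z\ge c$ or $\omega'z\le c$. Hence $\operatorname{dep}_k(z)\le\alpha_k$ for some $k$. By Section A.3 and (R1), this pair is never abandoned.

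Each halfspace removed from $\mathcal B_k$ has $P_k$-probability at most $\alpha_k+\eta/5+C\varepsilon<\beta_k$, by (R1), (R2) and the density bound in (F1). It therefore contains no point of $K_k(\beta_k)$. Points outside the initial ellipsoid have depth at most $1/n<\beta_k$. Thus $K_k(\beta_k)\subseteq\mathcal B_k$ throughout.

The final rule consequently separates $K_0(\beta_0)$ from $K_1(\beta_1)$. By Lemma 1, its specificity is at least $1-\beta_0$ and its sensitivity at least $1-\beta_1$. Each loss is at most $3\eta/10+1/n\le2\eta/5$. This proves part 2 in both theorems.

If $J^*\ge1/2+\eta$, the supremum is attained by continuity. A maximizer has $\min(Se,Sp)\ge J^*$, so the list contains a rule with $J\ge J^*-4\eta/5$. By (F4), the selection criterion is uniformly within $2\varepsilon$ of $\kappa J$, where $\kappa=1$ for a gold standard. Selection therefore loses at most $4\varepsilon/\kappa=o(\eta)$. This proves the remaining accuracy claims.

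### A.5 Numerical accuracy

We described the convex programs as solved exactly. Inverse polynomial accuracy suffices, and the ellipsoid method [28] provides it in time polynomial in $n$ and the bit length of the data.

In the inner step, until an accurate direction has been recorded, all cuts hold at $u^*u^{*\prime}$ with slack $\varepsilon$. Hence $\mathcal Z$ contains a ball of radius $n^{-C}$ in the affine space $\{e'Ze=1\}$. We may therefore stop if the solver certifies that no such ball exists. The Hessian of $f_\tau$ has norm at most $n^C$. A feasible point within a sufficiently small inverse polynomial of the maximum thus changes (6) and (11) by $O(1)$. By strong concavity, it preserves the inverse polynomial decrease per cut.

In the outer step, the inequalities above show that $\mathcal B_k$ contains even the $\varepsilon$-neighbourhood of $K_k(\beta_k)$ in $\|\cdot\|_k$. Its constraints can therefore be relaxed or tightened by a small inverse polynomial amount when intersection or separation is tested. ∎

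## Appendix B. Proof of Theorem 2

Let $U$ be uniform on $[-1,1]$ and let $G\sim N(0,I_{p-1})$ be independent of it. Let $P_0$ be the law of $(U,G)$, and $P_1$ the law of $(U+3/2,G+\theta)$. Put $\beta=1/(16\sqrt L)$ and $h=\beta/(20\sqrt n)$. Draw $\theta$ uniformly from $\{-h,h\}^{p-1}$, so that $|\theta|\le\beta/20$.

Write $T=(x,y)$ and consider the rule $x+\beta\theta'y/|\theta|>3/4$. With $W$ standard normal, its two error probabilities sum to at most
$$
\tfrac12\mathbb E(\tfrac14+\beta W)_++\tfrac12\mathbb E(\tfrac14-\beta|\theta|+\beta W)_+\le\tfrac14-\tfrac12\beta|\theta|+\mathbb E(\beta W-\tfrac18)_+ .
$$
The last term is at most $\beta n^{-2}$. Hence $J^*\ge3/4+\beta|\theta|/3$ for large $n$.

When $\theta=0$, every rule has $J\le3/4$, the total variation distance between the two laws. The shift by $\theta$ has likelihood ratio $\exp(\theta'G-|\theta|^2/2)$, which differs from $1+\theta'G$ by at most $|\theta|^2$ in $L^2$ norm. A rule with positive region $A$ therefore has
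$$
J\le\tfrac34+b_A'\theta+|\theta|^2,\qquad b_A=\mathbb E\big[G\,\mathbb I\{(U+3/2,G)\in A\}\big],\qquad |b_A|\le1 .
$$

The posterior mean of $\theta_j$ is $h\tanh(nh\bar Y_j)$, where $\bar Y_j\sim N(\theta_j,1/n)$ is the corresponding sample mean in the diseased group. Its second moment is at most $n^2h^4(h^2+1/n)\le2nh^4$. For any data-dependent $A$, it follows that $\mathbb E\,b_A'\theta\le\sqrt{2n}\,h|\theta|$.

The average regret is thus at least
$$
\beta|\theta|\left(\frac13-\frac{\sqrt2}{20}-\frac1{20}\right)\ge\frac{\beta^2}{100}\sqrt{\frac{p-1}{n}} .
$$
Some value of $\theta$ has regret at least this average. ∎

## Appendix C. Proof of Theorem 3

Computing the independence number $a$ of a 3-regular graph on $d$ vertices is NP-hard [29]. The Motzkin–Straus theorem [30] states that
$$
\min_{|v|=1}S(v)=\frac1a,\qquad S(v)=\sum_iv_i^4+2\sum_{\{i,j\}\text{ an edge}}v_i^2v_j^2 .
$$
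Choose an edge uniformly at random. Let $Y\in\mathbb R^d$ have independent random signs at its two endpoints and zeros elsewhere. For unit $v$,
$$
\mathbb E(v'Y)^2=2/d,\qquad\mathbb E(v'Y)^4=2S(v)/d .
$$
Put $\zeta=d^{-2}$ and $X=G+\zeta Y$, with $G\sim N(0,I_d)$ independent of $Y$. The vector $X$ is symmetric and can be sampled efficiently. It is log-concave, because the Hessian of its negative log density is $I-\operatorname{Cov}(\zeta Y\mid X)\succeq(1-2\zeta^2)I$.

In each case below, a $\zeta^6$-optimal rule yields a pair $(x,v)$, with $x\in[-\infty,\infty]$ and $|v|=1$, that minimizes within $O(\zeta^6)$ a function
$$
\mathcal R(x,v)=h(x)+\frac{\zeta^2}{d}h_2(x)+\frac{\zeta^4}{12d}S(v)h_4(x)+O(\zeta^6).
\tag{15}
$$
This expansion follows from Taylor's formula for $\Phi$ and is uniform in $x$ and $v$. The functions $h,h_2,h_4$ are bounded and continuous, and they do not depend on the graph. We will check that $h$ has a unique minimizer $x^*$ and that $h_4(x^*)>0$.

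These facts suffice. They force $x\to x^*$ as $d\to\infty$. Comparing with the best $v$ at the same $x$ then gives
$$
S(v)-1/a=O(d\zeta^2)=O(d^{-3}).
$$
Since $a\le d$, rounding $1/S(v)$ recovers $a$ for large $d$. Tractability would therefore imply NP ⊆ BPP.

**Case 1.** Let $P_0$ be the law of $X$ and let $P_1=N(0,\sigma^2I)$, with $\sigma$ a large constant. For the rule $v'T>x$, take
$$
\mathcal R=-J=\Phi(x/\sigma)-\mathbb E\,\Phi(x-\zeta v'Y).
$$
Here $h(x)=\Phi(x/\sigma)-\Phi(x)$ and $h_4(x)=(x^3-3x)\phi(x)$. The unique minimizer of $h$ is $x^*=\{2\log\sigma/(1-\sigma^{-2})\}^{1/2}$. As $\sigma\to\infty$, we have $x^*\to\infty$ and $-h(x^*)\to1/2$. Thus a large constant $\sigma$ gives $h_4(x^*)>0$, and $J^*\ge j$ for large $d$.

**Case 2.** Let $U$ be independent of $X$, with density $f(u)\propto u+b$ on $[-b,1]$, where $b>4$ is a large constant. Then $\mathbb EU<0$ and $\mathbb P(U>0)<2/b$. Let $P_0$ be the law of $(U,X)$, and let $P_1=N(0,\zeta^{14}I)$.

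Under $P_0$, unit projections have bounded densities. Hence, for unit $\omega$,
$$
\inf_c\{1-J(\omega,c)\}=P_0(\omega'T>0)+O(\zeta^6).
$$
Writing $\omega$ as a positive multiple of $(x,v)$, take
$$
\mathcal R=P_0(\omega'T>0)=\mathbb E\,\Phi(xU+\zeta v'Y).
$$
Then $h(x)=\mathbb E\,\Phi(xU)$, and
$$
\frac{h'(x)}{\phi(x)}=\int_0^bu\{f(u)-f(-u)\}\exp\{x^2(1-u^2)/2\}\,du .
$$
The difference $f(u)-f(-u)$ is positive on $(0,1)$ and negative on $(1,b)$. So the integral has a strictly positive derivative for $x>0$. It is negative at zero and tends to infinity. Therefore $h$ has a unique minimizer $x^*$ on $[0,\infty]$, which is interior and satisfies $h''(x^*)>0$.

On this interval $h\le1/2$, and $h(-x)=1-h(x)$. Hence $x^*$ is the unique global minimizer. Moreover,
$$
h_4(x)=\mathbb E\,\phi'''(xU)=3xh'(x)+x^2h''(x),
$$
so $h_4(x^*)>0$. Finally $h(x^*)<2/b$, which gives $J^*\ge j$ for large $b$ and $d$. ∎

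## Appendix D. Proof of Theorem 5

Condition on the first halves of the groups. By (4), (B2) and (C), with probability $1-O(n^{-2})$ the chosen coordinates satisfy
$$
I/C\preceq\Sigma_k\preceq CI,\qquad|\Delta|\asymp1,\qquad u=\kappa\Delta+o(\varepsilon).
$$
Thus $u'\Delta\asymp1$, and $\Pi=\Delta u'/(u'\Delta)$ is idempotent with $\|\Pi\|\le2$.

In (2), the two components have means displaced from $\bar x_\nu$ by $-s\Delta$ and $(1-s)\Delta$. Their own third central moments vanish. Expanding gives
$$
M(\nu)=s(1-s)(u'\Delta)B_s,\qquad B_s=E_s+\Pi E_s+E_s\Pi'.
$$
Since $\Pi^2=\Pi$,
$$
E_s=B_s-\tfrac12(\Pi B_s+B_s\Pi')+\tfrac13\Pi B_s\Pi'.
$$
Hence $\|E_s\|\le C\|B_s\|$. Condition (C) now gives $\|M(\nu)\|\ge|s(1-s)|/C$ for $\nu\notin(0,1)$.

For $\nu\le0$ we have $1-s\ge npv\ge\kappa$ and $|s|=\kappa|\nu-\nu_0|$. For $\nu\ge1$ we have $s\ge ppv\ge\kappa$ and $|1-s|=\kappa|\nu-\nu_1|$. Therefore
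$$
\|M(\nu)\|\ge|\nu-\nu_k|/C
$$
on the range searched for $\widehat\nu_k$. At the grid point nearest to $\nu_k$, we have $\|M\|\le C/n$.

Central moments are translation invariant, so we may take $\mu_0=0$. Apply (4) to the second halves. It shows that $\widehat M-M$ is a cubic polynomial in $\nu$ whose coefficients have norm $o(\varepsilon)$. Its norm on $[-L,L]$ is thus at most $L^3\varepsilon$. It follows that
$$
|\widehat\nu_k-\nu_k|\le CL^3\varepsilon=CL^4\sqrt{p/n}.
$$
Equation (3), whose denominator is at least one, gives the bound for the predictive values. By (F4), $\widehat H_{\widehat\nu_k}$ differs from $P_k$ on every halfspace by at most $|\widehat\nu_k-\nu_k|+\varepsilon$. For $n\ge n_0(\Lambda)$, all these errors are at most $L^5\sqrt{p/n}$. ∎

## References

1. Su JQ, Liu JS. Linear combinations of multiple diagnostic markers. *J Am Stat Assoc.* 1993;88:1350–1355.
2. Pepe MS, Cai T, Longton G. Combining predictors for classification using the area under the receiver operating characteristic curve. *Biometrics.* 2006;62:221–229.
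3. Ma S, Huang J. Combining multiple markers for classification using ROC. *Biometrics.* 2007;63:751–757.
4. Yin J, Tian L. Optimal linear combinations of multiple diagnostic biomarkers based on Youden index. *Stat Med.* 2014;33:1426–1440.
5. Johnson DS, Preparata FP. The densest hemisphere problem. *Theor Comput Sci.* 1978;6:93–107.
6. Sun A, Li Y, Zhou XH. Biomarker combination based on the Youden index with and without gold standard. arXiv preprint; December 2024.
7. Menon AK, van Rooyen B, Ong CS, Williamson RC. Learning from corrupted binary labels via class-probability estimation. *ICML*; 2015.
8. Yu B, Zhou C, Bandinelli S. Combining multiple continuous tests for the diagnosis of kidney impairment in the absence of a gold standard. *Stat Med.* 2011;30:1712–1721.
9. Chang Y, Liu S, Tian Q, Li P. Semiparametric receiver operating characteristic analysis in the presence of an imperfect reference standard via a Box-Cox density ratio model. arXiv:2609.09401; 2026.
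10. Anderson TW, Bahadur RR. Classification into two multivariate normal distributions with different covariance matrices. *Ann Math Stat.* 1962;33:420–431.
11. Kalai AT, Klivans AR, Mansour Y, Servedio RA. Agnostically learning halfspaces. *SIAM J Comput.* 2008;37:1777–1805.
12. Zheng Z. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344; 2026.
13. Meyer M, Reisner S. Characterizations of affinely-rotation-invariant log-concave measures by section-centroid location. In: *Geometric Aspects of Functional Analysis.* Lecture Notes in Math 1469; 1991:145–152.
14. Nagy S, Schütt C, Werner EM. Halfspace depth and floating body. *Stat Surv.* 2019;13:52–118.
15. Anderson J, Rademacher L. Efficiency of the floating body as a robust measure of dispersion. *SODA*; 2020.
16. Briend S, Lugosi G, Oliveira RI. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657; 2023.
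17. Belloni A, Liang T, Narayanan H, Rakhlin A. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*; 2015.
18. Risteski A, Li Y. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*; 2016.
19. Bubeck S, Eldan R, Lee YT. Kernel-based methods for bandit convex optimization. arXiv:1607.03084; 2016.
20. Lattimore T, György A. A second-order method for stochastic bandit convex optimisation. *COLT*; 2023.
21. Kiefer J, Wolfowitz J. The equivalence of two extremum problems. *Can J Math.* 1960;12:363–366.
22. Chen X, Hu Y, Lewbel A. Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. *Econ Lett.* 2008;100:381–384.
23. Lovász L, Vempala S. The geometry of logconcave functions and sampling algorithms. *Random Struct Algorithms.* 2007;30:307–358.
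24. Ball K. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 1988;88:69–84.
25. Adamczak R, Litvak AE, Pajor A, Tomczak-Jaegermann N. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J Am Math Soc.* 2010;23:535–561.
26. Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. *ESAIM Probab Stat.* 2005;9:323–375.
27. Tropp JA. User-friendly tail bounds for sums of random matrices. *Found Comput Math.* 2012;12:389–434.
28. Grötschel M, Lovász L, Schrijver A. *Geometric Algorithms and Combinatorial Optimization.* Springer; 1988.
29. Garey MR, Johnson DS. *Computers and Intractability.* Freeman; 1979.
30. Motzkin TS, Straus EG. Maxima for graphs and a new proof of a theorem of Turán. *Can J Math.* 1965;17:533–540.
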